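\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Performance of Johnson--Lindenstrauss Transform for\\ Arbitrary $k$-Way Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

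\begin{document}
\maketitle

\begin{abstract}
A random projection is known to preserve the $k$-means and $k$-medians cost of every clustering. We show that, at a fixed resolution, it preserves \emph{every} bounded objective. Suppose that a data point is observed with Gaussian noise and one of $k$ actions is chosen, at a loss that depends on the point and the action in an arbitrary way. If the observation carries $I$ nats about the point, then a Gaussian projection of the data to $O(I(I+\log k)/\eps^2)$ dimensions preserves the optimal expected loss for all losses simultaneously, up to an additive $\eps$ and an arbitrarily small constant change in the noise level. The dimension depends neither on the number of points nor on the ambient dimension.

Both terms of the bound are necessary, and the term $I\log k/\eps^2$ is necessary even for non-linear, data-dependent maps. We also show that $\Theta(\log^2 n/\eps^2)$ is the optimal dimension for embedding $n$ points so that the total variation distances between all Gaussian mixtures centered at them are preserved in this sense.
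\end{abstract}

\section{Introduction}

A \emph{$k$-way decision problem} on Euclidean data consists of a probability measure $\mu$ on $\R^m$ with finite second moment, such as the uniform measure on a dataset, and a \emph{loss} $L\colon\R^m\times[k]\to[0,1]$. A point $x\sim\mu$ is observed with standard Gaussian noise $Z$. We then choose an action $a\in[k]$ and pay $L(x,a)$. If the data are represented by a map $\pi\colon\R^m\to\R^d$, the best we can achieve is
$$
\cost_L(\pi)=\min_{f\colon\R^d\to[k]}\ \E\,L\bigl(x,\,f(\pi(x)+Z)\bigr),
$$
where the minimum is over all partitions $f$ of the space into $k$ cells. For a number $\lambda>0$, we write $\cost_L(\lambda)$ for the cost of the map $x\mapsto\lambda x$. Thus $\cost_L(1)$ is the cost of the original instance, and $\cost_L(\lambda)$ is non-increasing in $\lambda$.

The loss need not be related to distances, and the cells may have any shape. The geometry enters only through the noise, which fixes the resolution at which the data are viewed. (Without noise, all injective maps of a finite dataset would have the same cost.) For example, let $C_1,\dots,C_k$ be a clustering of the data, and let $L(x,a)$ be the indicator of $x\notin C_a$. Then the cost is the probability that the cluster of a noisy point is misidentified. We call it the \emph{confusion} of the clustering. It measures how well the clusters are separated, whether or not they have centers. Other choices of $L$ give hypothesis testing, decoding over a Gaussian channel, and quantization with an arbitrary distortion measure.

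\paragraph{Dimension reduction.}
A \emph{Gaussian projection} is a $d\times m$ matrix $G$ with i.i.d.\ $\mathcal N(0,1/d)$ entries. By the Johnson--Lindenstrauss lemma~\cite{JL84}, it preserves the distances among $n$ points within $1+\eps$ when $d=O(\log n/\eps^2)$; see~\cite{LN17,Jai26} for the optimal dimension. Makarychev, Makarychev, and Razenshteyn~\cite{MMR19} showed that $O(\log(k/\eps)/\eps^2)$ dimensions preserve the $k$-means and $k$-medians costs of all clusterings, however large $n$ is. Their theorem has since been extended to other objectives, one family at a time. We ask whether the objective matters at all. Is there a dimension, independent of $n$ and $m$, in which all $k$-way decisions are as easy and as hard as they were originally?

\paragraph{Our results.}
The answer is governed by the mutual information
$$
\calI(\mu)=I(x\,;\,x+Z),
$$
which plays the role of the logarithm of the number of distinguishable points. It is at most $\log n$ for $n$ points and at most $r^2/2$ for any data in a ball of radius $r$. More generally, for every $N$ it is at most $\log N$ plus half of the optimal $N$-means cost per point.

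\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $I\ge\max(1,\calI(\mu))$, $k\ge2$, and $\eps,\delta,\eta\in(0,1]$. Let $G$ be a Gaussian projection to dimension
\begin{equation}\label{eq:dim}
d\ \ge\ \frac{C\,I}{\eps^2}\Bigl(I+\frac{\log k}{\eta}+\log\frac1\delta\Bigr).
\end{equation}
Then, with probability at least $1-\delta$, \emph{every} loss $L$ with $k$ actions satisfies
\begin{equation}\label{eq:main}
\cost_L(1+\eta)-\eps\ \le\ \cost_L(G)\ \le\ \cost_L\Bigl(\frac1{1+\eta}\Bigr)+\eps .
\end{equation}
\end{theorem}

The factor $1+\eta$ is the usual distortion of scale. The loss may be chosen after $G$, and on $n$ points it has $nk$ free parameters, so a union bound is of no use.

Theorem~\ref{thm:main} has an equivalent form that does not mention losses (Lemma~\ref{lem:sim}). For every $k$-valued classifier of the noisy original data, there is a randomized classifier of the noisy projected data that gives an average point the same label distribution, up to $\eps$ in total variation and $1+\eta$ in the noise level. The converse holds as well. So the projection neither destroys nor creates a noise-robust way of labeling the data.

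The rescaling can be removed at a polynomial price. For the confusion of a clustering, the dependence on $k$ disappears.

\begin{corollary}\label{cor:noscale}
If $d\ge C\bigl(I^2+I^{3/2}\log k/\eps+I\log(1/\delta)\bigr)/\eps^2$, then with probability at least $1-\delta$ we have $|\cost_L(G)-\cost_L(1)|\le\eps$ for every loss $L$ with $k$ actions.
\end{corollary}

\begin{corollary}\label{cor:clusters}
Replace $\log k$ by $\log(2/\eps)$ in the dimension bound of Theorem~\ref{thm:main} or Corollary~\ref{cor:noscale}. Then the respective conclusion holds for the confusion of all clusterings, with any finite number of clusters.
\end{corollary}

For a finite set, we can also let the measure be chosen after the projection.

\begin{theorem}\label{thm:finite}
Let $X\subset\R^m$ have $n\ge2$ points, and let $d\ge C\log n\,\log(n/\delta)\log k/(\eta\eps^2)$. With probability at least $1-\delta$, inequality~\eqref{eq:main} holds for all probability measures $\mu$ on $X$ and all losses with $k$ actions. The same is true if $G$ has i.i.d.\ uniform $\pm1/\sqrt d$ entries.
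\end{theorem}

The cost of testing between two equally likely distributions is $(1-\TV)/2$. Hence the case $k=2$ says that the total variation distances between all pairs of Gaussian mixtures with centers in $X$ are preserved.

We prove matching lower bounds. Say that a map $\pi$ is \emph{$\eps$-faithful} for $(\mu,k)$ if
$$\cost_L(2)-\eps\le\cost_L(\pi)\le\cost_L(1/2)+\eps$$
for all losses with $k$ actions. This is the weakest case, $\eta=1$, of~\eqref{eq:main}.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following hold for $\eps\le c$ and $I\ge C$.
\begin{enumerate}
\item[(a)] For every $k\ge C$, there is $\mu$ with $\calI(\mu)\le I$ such that every map to $\R^d$ that is $\eps$-faithful for $(\mu,k)$, linear or not, has $d\ge cI\log k/\eps^2$.
\item[(b)] There is $\mu$ with $\calI(\mu)\le I$ such that a Gaussian projection to $d\le cI^2/\eps^2$ dimensions is $\eps$-faithful for $(\mu,2)$ with probability at most $1/100$. It already fails on the confusion of one clustering.
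\item[(c)] For every $n\ge\eps^{-4}$, there is a set of $n+1$ points such that every map to $\R^d$ that is $\eps$-faithful for $(\mu,2)$ for all $\mu$ on this set has $d\ge c\log^2n/\eps^2$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\eta$ and $\delta$, the dimension that a Gaussian projection needs is $\Theta(I(I+\log k)/\eps^2)$, and no other map does better when $\log k\ge I$. For $k=2$, Theorem~\ref{thm:finite} is optimal among all maps. We do not know whether the dependence on $\eta$ is necessary, or whether data-dependent maps can avoid the term $I^2$ for a fixed $\mu$. Our error is additive, so our theorems do not imply the multiplicative guarantee of~\cite{MMR19}.

\begin{figure}
\centering
\begin{tabular}{|c|c|c|}
\hline
Reference & What is preserved & Dimension $d$\\
\hline
\cite{JL84} & distances among $n$ points & $O(\log n/\eps^2)$\\
\cite{AV06} & a halfspace with margin $\gamma$ & $O(\log(1/\eps)/\gamma^2)$\\
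\cite{MMR19} & all $k$-means and $k$-medians costs & $O(\log(k/\eps)/\eps^2)$\\
This work & all losses with $k$ actions & $\Theta(I(I+\log k)/\eps^2)$\\
This work & confusion of all clusterings & $O(I(I+\log(1/\eps))/\eps^2)$\\
This work & all binary losses and measures on $n$ points & $\Theta(\log^2n/\eps^2)$\\
\hline
\end{tabular}
\caption{Guarantees for a Gaussian projection, with $\eta$ and $\delta$ constant}
\label{fig:results}
\end{figure}

\paragraph{Related work.}
Figure~\ref{fig:results} compares our bounds with earlier ones. Oblivious dimension reduction for $k$-means was developed in~\cite{BZD10,CEM15,BBC19,MMR19}. Later papers treat facility location~\cite{NSIZ21}, subspace approximation~\cite{CW22}, and min-sum clustering~\cite{DK26}. Each of these proofs uses the way in which its objective is built from distances.

In learning theory, random projections are known to preserve separated Gaussian mixtures~\cite{Das99}, large-margin concepts~\cite{AV06}, and smoothed concepts that depend on a few directions~\cite{CKK24}. We make no structural assumption about the classifier. Restricting an arbitrary function to a random subspace is studied in~\cite{KR11,GKR18}, but there the function is fixed before the subspace is drawn.

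Comparing two observations by their costs under all losses goes back to Blackwell~\cite{Bla53} and Le~Cam~\cite{LeC64}. The quantity that we bound is the Bayesian form of Torgersen's deficiency for $k$-decision problems~\cite{Tor91}. We are not aware of an earlier bound on it for random projections. In information theory, random linear measurements have been compared with direct noisy observations through their mutual information and mean squared error, for signals with i.i.d.\ coordinates or blocks~\cite{RP19,BMDK20}. The paper~\cite{BMDK20} interpolates between the two kinds of observations, as we do. We take the combination of Gaussian interpolation with a soft maximum from Chatterjee~\cite{Cha05}.

\subsection{Proof Overview}

Assume first that the data lie in a ball of radius $\sqrt M$.

\medskip\noindent\textbf{From losses to centroids.}
We replace the minimum over actions by a soft minimum with inverse temperature $\beta\approx\log k/\eps$, and we move continuously from the original observation to the projected one. The soft cost changes at a rate proportional to $\beta\,\E\bigl[\|Gv\|^2-(1+\eta)\|v\|^2\bigr]$. Here $v$ is a weighted centroid of the data under the current posterior distribution, and the loss determines only the weights, which are bounded. So, infinitesimally, every decision problem is a question about centroids, just as $k$-means is.

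If the posterior were independent of $G$, all these centroids would lie in one fixed ellipsoid of Gaussian width $O(\sqrt M)$. On this ellipsoid $\|Gv\|^2\le(1+\eta)\|v\|^2+O(M/(\eta d))$. We would conclude that $d\approx M\log k/(\eta\eps^2)$ suffices.

\medskip\noindent\textbf{The radial direction.}
This conclusion is false. The origin cannot be distinguished from a uniformly random one of very many orthogonal vectors of length $\sqrt M$. After the projection, the length of the observed vector distinguishes them, unless $d\gg M^2$.

We show that this is the only obstruction. Split $G$ into its component along the direction $\theta$ of the projected observation and the remainder $G_\perp$. The posterior depends on $G_\perp$ only through the lengths $\|G_\perp x\|$, and these are almost deterministic when $d\gg M^2$. So the ellipsoid argument applies to $G_\perp$. The posterior depends strongly on the component along $\theta$, but this is a single direction, and we integrate by parts along it. That removes the factor $\beta$. This is why $M^2$ is added to $M\log k$ and is not multiplied by $\log k$.

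\medskip\noindent\textbf{Data of large spread.}
For general data, we exchange the observation in two halves. While one half is being exchanged, we condition on the other. A half of the original observation locates the point to within a distance of about $\sqrt I$, so the argument above applies to the conditional law, with $M\approx I$. We show that a half of the projected observation locates the point equally well, in the metric of the \emph{original} space. For this we use the set of pairs that $G$ contracts, an analogue of the distortion graph of~\cite{MMR19}.

\section{Preliminaries}

All logarithms are natural, all maps are Borel, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $L_a=L(\cdot,a)$. A \emph{rule} is a randomized map from observations to actions; randomization does not lower the cost. Given an observation of $x$, a \emph{replica} $x'$ is a conditionally independent sample from the posterior law of $x$.

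The first fact that we need follows from the I-MMSE formula of Guo, Shamai, and Verd\'u, since the mean squared error decreases with the signal-to-noise ratio.

\begin{theorem}[\cite{GSV05}]\label{thm:immse}
Let $u$ be a random vector with finite second moment, let $Y=u+Z$, and let $u'$ be a replica. Then, for every vector $z$,
$$\tfrac12\E\|u-u'\|^2=\E\|u-\E[u\mid Y]\|^2\le 2I(u;Y)\le\E\|u-z\|^2.$$
\end{theorem}

\begin{theorem}[\cite{LMPV17}]\label{thm:dev}
Let $\Gamma$ be a $d\times m$ matrix with i.i.d.\ standard Gaussian or uniform $\pm1$ entries. Let $\calT=-\calT\subset\R^m$ be bounded, and let $s\ge1$. With probability at least $1-2e^{-s^2}$,
$$\sup_{v\in\calT}\bigl|\|\Gamma v\|-\sqrt d\,\|v\|\bigr|\le C\Bigl(\E\sup_{v\in\calT}Z\cdot v+s\sup_{v\in\calT}\|v\|\Bigr).$$
\end{theorem}

The next lemma is the classical randomization criterion~\cite{LeC64,Tor91}.

\begin{lemma}\label{lem:sim}
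We have $\cost_L(\pi)\le\cost_L(\pi')+\eps$ for all losses with $k$ actions if and only if for every $k$-valued rule $f'$ there is a $k$-valued rule $f$ such that the laws of $(x,f(\pi(x)+Z))$ and $(x,f'(\pi'(x)+Z))$ are within total variation distance $\eps$.
\end{lemma}
\begin{proof}
The distance equals $\sup_L\bigl[\E L(x,f)-\E L(x,f')\bigr]$. Rules form a convex weak-$*$ compact subset of $L_\infty(\R^d)^k$. The expression in brackets is affine in each of $f$ and $L$, and it is weak-$*$ continuous in $f$. By the minimax theorem, the least possible distance is $\sup_L[\cost_L(\pi)-\E L(x,f')]$. Now take the supremum over $f'$.
\end{proof}

\paragraph{Observations.}
For a matrix $T$, we say that the observation $Tx+Z$ has \emph{strength} $A=T^\top T$. If $x\sim\nu$, the posterior depends only on $y=T^\top(Tx+Z)$. The posterior mean of a function $h$ is
\begin{equation}\label{eq:post}
\post h=\frac1N\int h(x)\,\ell_x\,d\nu(x),\qquad \ell_x=\exp\bigl(x\cdot y-\tfrac12\,x\cdot Ax\bigr),\qquad N=\int\ell_x\,d\nu(x).
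\end{equation}
The law of $y$ has density $N$ with respect to $\mathcal N(0,A)$. Hence observations of equal strength are equivalent. The strengths of observations with independent noise add up.

\begin{definition}
A \emph{soft problem} consists of a loss $L$ with any finite set of actions, a positive probability vector $w$ on the actions, and a number $\beta>0$. Its \emph{soft cost} for the measure $\nu$ and strength $A$ is $U_\nu(A)=\E\,\Phi\bigl((\post{L_a})_a\bigr)$, where
$$\Phi(u)=-\frac1\beta\log\sum_aw_ae^{-\beta u_a}=\min_\phi\Bigl\{\phi\cdot u+\frac1\beta\KL(\phi\,\|\,w)\Bigr\}.$$
The minimum is over probability vectors and is attained at $\phi_a\propto w_ae^{-\beta u_a}$.
\end{definition}

Equivalently, if $Y$ is the observation and $\phi(Y)$ is the law of the action $a$ chosen by a rule, then
\begin{equation}\label{eq:var}
U_\nu(A)=\min_{\text{rules}}\ \E\Bigl[L(x,a)+\frac1\beta\KL(\phi(Y)\,\|\,w)\Bigr].
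\end{equation}

\begin{lemma}\label{lem:basic}
Every soft problem has the following properties.
\begin{enumerate}
\item $U_\nu(A+B)=\E\,U_{\nu_y}(A)$, where $\nu_y$ is the posterior after an observation of strength $B$.
\item If $\nu'$ is $\nu$ conditioned on a set $S$, then $|U_\nu(A)-U_{\nu'}(A)|\le2\nu(S^c)$.
\item $|U_\nu(T_1^\top T_1)-U_\nu(T_2^\top T_2)|\le\int\|(T_1-T_2)(x-z)\|\,d\nu(x)$ for all $z$ and all matrices $T_1,T_2$ of the same shape.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is obtained by making the two observations in turn.

For item 2, note that $\Phi$ is $1$-Lipschitz in the maximum norm and maps the unit cube to $[0,1]$. Conditioning the posterior on $S$ changes $\Phi$ by at most the posterior probability of $S^c$, whose mean is $\nu(S^c)$. The law of the observation changes by at most $\nu(S^c)$ in total variation.

For item 3, use the observations $T_i(x-z)+Z$, and apply the optimal rule for one of them to the other. For this rule, the expression in brackets in~\eqref{eq:var} always lies in $[0,2]$. Given $x$, the laws of the two observations are within $\frac12\|(T_1-T_2)(x-z)\|$ in total variation.
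\end{proof}

We prove the following formula in Appendix~\ref{sec:derivative}. From now on, $\phi_a\propto w_ae^{-\beta\post{L_a}}$.

\begin{lemma}\label{lem:derivative}
Let $\nu$ have bounded support, and let $A_t=(1-t)A_0+tA_1$ with $A_0,A_1$ positive semidefinite. Then
$$U_\nu(A_0)-U_\nu(A_1)=\frac\beta2\int_0^1\E_{y\sim\mathcal N(0,A_t)}\Bigl[N\sum_a\phi_a\;v_a\cdot(A_1-A_0)v_a\Bigr]dt .$$
Here $N$ and $\post\cdot$ are given by~\eqref{eq:post} with $A=A_t$, and
$$v_a=\post{h_a\,x},\qquad h_a=L_a-\post{L_a}-\sum_b\phi_b\bigl(L_b-\post{L_b}\bigr).$$
In particular, $|h_a|\le2$ and $\post{h_a}=0$.
\end{lemma}

\section{Dimension reduction preserves all costs}

In this section, we derive Theorem~\ref{thm:main} and its corollaries from Theorems~\ref{thm:local} and~\ref{thm:localize}. Those two theorems are proved in Sections~\ref{sec:local} and~\ref{sec:localize}.

\subsection{Theorems~\ref{thm:local} and~\ref{thm:localize}}

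Fix $\eta\in(0,1]$ and $\beta_0>0$, and let $\kappa=1+\eta$.

\begin{definition}
We denote by $\gap(\nu,G)$ the least $\Delta\ge0$ such that every soft problem with $\beta\le\beta_0$ satisfies
$$U_\nu(\kappa\,\Id)-\Delta\le U_\nu(G^\top G)\le U_\nu(\kappa^{-1}\Id)+\Delta .$$
\end{definition}

The gap is at most $1$, and it does not change when $\nu$ is translated.

\begin{theorem}\label{thm:local}
Let $G$ be a Gaussian projection to $d\ge3$ dimensions. Let $\nu$ be a probability measure on $\R^m$, let $z\in\R^m$, and put $M=\int\min(\|x-z\|^2,\sqrt d)\,d\nu(x)$. Then, for all $q\ge1$,
$$\bigl(\E\gap(\nu,G)^q\bigr)^{1/q}\le C\Bigl(\frac{\beta_0M}{\eta d}+\frac{M+\sqrt{qM}}{\sqrt d}\Bigr).$$
\end{theorem}

\begin{theorem}\label{thm:localize}
Let $I\ge\max(1,\calI(\mu))$ and $\alpha\in[1/3,1]$. With probability at least $1-2e^{-cd}$, a Gaussian projection $G$ to $d$ dimensions has the following property. If $x\sim\mu$, and $x'$ is a replica for an observation of strength $\alpha G^\top G$, then
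$$\E\min(\|x-x'\|^2,d)\le CI .$$
\end{theorem}

\subsection{Soft costs are approximately preserved}

\begin{theorem}\label{thm:soft}
Let $I\ge\max(1,\calI(\mu))$, $q=\log(4/\delta)$, and $d\ge Cq$. With probability at least $1-\delta$,
$$\gap(\mu,G)\le C\Delta,\qquad\text{where }\Delta=\frac{\beta_0I}{\eta d}+\frac{I+\sqrt{qI}}{\sqrt d}.$$
\end{theorem}
\begin{proof}
Split the rows of $G$ into blocks of $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$ rows. Then
$$G^\top G=\alpha_1G_1^\top G_1+\alpha_2G_2^\top G_2,$$
where $\alpha_i=d_i/d\ge1/3$ and the $G_i$ are independent Gaussian projections to $d_i$ dimensions. Say that a strength $B$ \emph{localizes} if the corresponding replica satisfies $\E\min(\|x-x'\|^2,\sqrt d)\le C_0I$, for a sufficiently large absolute constant $C_0$.

\begin{claim}\label{cl:swap}
Let $B$ be a fixed strength that localizes, and let $i\in\{1,2\}$. With probability at least $1-e^{-q}$ over $G_i$, every soft problem with $\beta\le\beta_0$ satisfies
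$$U_\mu(B+\alpha_i\kappa\,\Id)-C\Delta\le U_\mu(B+\alpha_iG_i^\top G_i)\le U_\mu(B+\alpha_i\kappa^{-1}\Id)+C\Delta .$$
\end{claim}
\begin{proof}
Let $\nu_y$ be the conditional law of $\sqrt{\alpha_i}\,x$ given an observation $y$ of strength $B$. By Lemma~\ref{lem:basic}(1), both inequalities hold with $\E_y\gap(\nu_y,G_i)$ in place of $C\Delta$. Apply Theorem~\ref{thm:local} to $\nu_y$ with $z=\sqrt{\alpha_i}\,x'$. The resulting value of $M$ has mean at most $C_0I$ over $y$ and $x'$, and the bound of that theorem is concave in $M$. By the inequalities of Minkowski and Jensen, the $L_q$ norm of $\E_y\gap(\nu_y,G_i)$, as a function of $G_i$, is at most $C\Delta$. The claim follows from Markov's inequality.
\end{proof}

Every strength $s\,\Id$ with $s\ge1/6$ localizes. Indeed, $\E\|x-x'\|^2$ is twice the mean squared error, so it is largest at $s=1/6$. There it is at most $24\,I(x;x/\sqrt6+Z)\le24I$, by Theorem~\ref{thm:immse}. By Theorem~\ref{thm:localize}, the strength $B_1=\alpha_1G_1^\top G_1$ localizes with probability at least $1-\delta/4$.

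Apply Claim~\ref{cl:swap} with $i=1$ to $B=\alpha_2\kappa\,\Id$ and to $B=\alpha_2\kappa^{-1}\Id$. Then condition on $G_1$ and apply it with $i=2$ to $B=B_1$. With probability at least $1-\delta$, we get
\begin{align*}
U_\mu(G^\top G)&\ge U_\mu(B_1+\alpha_2\kappa\,\Id)-C\Delta\ge U_\mu(\kappa\,\Id)-2C\Delta,\\
U_\mu(G^\top G)&\le U_\mu(B_1+\alpha_2\kappa^{-1}\Id)+C\Delta\le U_\mu(\kappa^{-1}\Id)+2C\Delta .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of main results}

We prove Theorem~\ref{thm:main} in a stronger form, which limits only the information that the rule extracts from the observation. For a loss with any finite set of actions, let $\cost_{L,R}(\pi)$ be the infimum of $\E L(x,a)$ over rules with $I(\pi(x)+Z\,;a)\le R$. This is the distortion-rate function of the noisy data for the distortion measure $L$. With $k$ actions and $R=\log k$, the constraint is vacuous.

\begin{theorem}\label{thm:rate}
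Let $R>0$, and let $d$ satisfy~\eqref{eq:dim} with $R$ in place of $\log k$. With probability at least $1-\delta$, inequality~\eqref{eq:main} holds for $\cost_{L,R}$, for all losses with finitely many actions.
\end{theorem}
\begin{proof}
Let $\beta_0=2R/\eps$. By Theorem~\ref{thm:soft}, we have $\gap(\mu,G)\le\eps/2$ with probability at least $1-\delta$.

Fix $L$ and a linear map $T$. Let $F_\beta(T)$ be the infimum of $U_\mu(T^\top T)$ over $w$. Since $\inf_w\E\KL(\phi(Y)\|w)=I(Y;a)$, formula~\eqref{eq:var} gives
$$F_\beta(T)=\inf_{R'\ge0}\bigl[\cost_{L,R'}(T)+R'/\beta\bigr].$$
Mutual information is convex in the rule, so $R'\mapsto\cost_{L,R'}(T)$ is convex and non-increasing. Therefore $\cost_{L,R}(T)=\sup_{\beta>0}[F_\beta(T)-R/\beta]$. As $F_\beta$ is non-increasing in $\beta$, restricting this supremum to $\beta\le\beta_0$ lowers it by at most $R/\beta_0=\eps/2$.

For $\beta\le\beta_0$, the bound on the gap gives $F_\beta(\kappa^{1/2})-\eps/2\le F_\beta(G)\le F_\beta(\kappa^{-1/2})+\eps/2$. Hence
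$$\cost_{L,R}(\kappa^{1/2})-\eps\le\cost_{L,R}(G)\le\cost_{L,R}(\kappa^{-1/2})+\eps .$$
Finally, $\cost_{L,R}(\lambda)$ is non-increasing in $\lambda$, because a rule can add noise to its observation.
\end{proof}

Theorem~\ref{thm:main} is the case $R=\log k$.

\begin{proof}[Proof of Corollary~\ref{cor:noscale}]
Write $\kappa^{\pm2}=\frac16+\lambda_\pm^2$ with $\lambda_\pm>0$. Then $\lambda_+-\lambda_-\le C\eta$. Condition on an observation of strength $\frac16\Id$, and apply Lemma~\ref{lem:basic}(3) to the matrices $\lambda_\pm\Id$, with $z$ the posterior mean. We get
$$|U_\mu(\kappa^2\Id)-U_\mu(\kappa^{-2}\Id)|\le C\eta\sqrt I .$$
Letting $\beta\to\infty$, we obtain $\cost_L(1/\kappa)-\cost_L(\kappa)\le C\eta\sqrt I$. Now apply Theorem~\ref{thm:main} with error $\eps/2$ and $\eta=c\eps/\sqrt I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clusters}]
Merge the clusters into $k=\lceil4/\eps^2\rceil$ groups, sending each to an independent uniform group. Fix a map and an observation. Let $p_a$ be the posterior probabilities of the clusters, and let $p=\max_ap_a$. Let $Q$ be the sum of $p_ap_b$ over ordered pairs $a\ne b$ that land in the same group. Then $\E Q\le1/k$.

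The largest posterior probability $P$ of a group satisfies $P^2\le pP+Q$, so $p\le P\le p+\sqrt Q$. The confusion equals $1-\E p$ before merging and $1-\E P$ after it. Hence, for every map, merging lowers the confusion by between $0$ and $\eps/2$ on average. Apply Theorem~\ref{thm:main} or Corollary~\ref{cor:noscale} with error $\eps/2$. It covers all the merged clusterings at once, so we may average over them.
\end{proof}

\section{Data of small spread}\label{sec:local}

In this section, we prove Theorem~\ref{thm:local}. Until Section~\ref{sec:local-proof}, we assume that
\begin{equation}\label{eq:bounded}
\|x\|^2\le\sqrt d/8\ \text{ on the support of }\nu,\qquad\text{and we put }M_2=\int\|x\|^2d\nu .
\end{equation}
Fix $\lambda\in\{\kappa,\kappa^{-1}\}$ and $t\in(0,1)$, and let $A_t=(1-t)\lambda\,\Id+t\,G^\top G$. We realize the vector $y\sim\mathcal N(0,A_t)$ of Lemma~\ref{lem:derivative} as
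$$y=\sqrt{(1-t)\lambda}\;Y+\sqrt t\;G^\top Y',$$
where $Y\in\R^m$ and $Y'\in\R^d$ are standard Gaussian vectors, independent of each other and of $G$. We write $\E_0$ for the expectation over $Y$ and $Y'$ only. Let
$$\varrho=\|Y'\|,\qquad\theta=Y'/\varrho,\qquad G_\perp=(\Id-\theta\theta^\top)G,\qquad\xi_x=\theta\cdot Gx .$$
Then $\|Gv\|^2=\|G_\perp v\|^2+(\theta\cdot Gv)^2$. We treat the two terms separately.

\subsection{Tangential directions}

The following random variable does not depend on the soft problem:
$$\Lambda=\sup\Bigl\{\bigl|\|G_\perp v\|-\|v\|\bigr|\ :\ v=\post{h\,x},\ |h|\le2\Bigr\}.$$

\begin{lemma}\label{lem:tangential}
We have $\E[N\Lambda^2]\le CM_2/d$, where the expectation is over $G$, $Y$, and $Y'$.
\end{lemma}
\begin{proof}
Condition on $Y$, $Y'$, and $G^\top\theta$. This fixes $y$ and all $\xi_x$. In an orthonormal basis of $\theta^\perp$, the map $G_\perp$ is still a $(d-1)\times m$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries. We can write $\ell_x=\tilde\ell_x\,r_x$, where $\tilde\ell_x$ is fixed by the conditioning and
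$$r_x=\exp\Bigl(-\frac t2\Bigl(\|G_\perp x\|^2-\frac{d-1}d\|x\|^2\Bigr)\Bigr).$$
For $|j|\le4$, the variable $r_x^j$ is distributed as $\exp\bigl(s(\chi^2_{d-1}-(d-1))\bigr)$, where $|s|\le2\|x\|^2/d\le1/(4\sqrt d)$. Its mean is at least $1$ by Jensen's inequality, and it is at most $e^{2(d-1)s^2}$. Thus
\begin{equation}\label{eq:r}
1\le\E_{G_\perp}r_x^j\le e^{1/8}\qquad(|j|\le4).
\end{equation}

Let $\tilde N=\int\tilde\ell_x\,d\nu$, let $d\tilde\nu=\tilde\ell_x\,d\nu/\tilde N$, and let $\sigma^2=\int\|x\|^2d\tilde\nu$. Consider the ellipsoid
$$\calT=\Bigl\{\int h(x)\,x\,d\tilde\nu\ :\ \int h^2d\tilde\nu\le1\Bigr\},$$
which does not depend on $G_\perp$. By the Cauchy--Schwarz inequality, its radius is at most $\sigma$, and
$$\E\sup_{v\in\calT}Z\cdot v=\E\Bigl(\int(Z\cdot x)^2d\tilde\nu\Bigr)^{1/2}\le\sigma .$$
Let $D=\sup_{v\in\calT}\bigl|\|G_\perp v\|-\|v\|\bigr|$. Theorem~\ref{thm:dev} and the bound $1-\sqrt{(d-1)/d}\le1/d$ give $(\E_{G_\perp}D^8)^{1/4}\le C\sigma^2/d$.

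We have $N=\tilde N\int r\,d\tilde\nu$ and $\post{h\,x}=\int h\,r\,x\,d\tilde\nu\big/\int r\,d\tilde\nu$. Consequently,
$$N\Lambda^2\le4\tilde ND^2\,\frac{\int r^2d\tilde\nu}{\int r\,d\tilde\nu}\le4\tilde N\cdot D^2\cdot\int r^2d\tilde\nu\cdot\int r^{-1}d\tilde\nu .$$
Apply H\"older's inequality with exponents $4,2,4$ to the last three factors, and use~\eqref{eq:r}. We get
$$\E_{G_\perp}[N\Lambda^2]\le\frac{C\tilde N\sigma^2}d=\frac Cd\int\|x\|^2\,\tilde\ell_x\,d\nu .$$
It remains to note that $\E\tilde\ell_x\le\E\ell_x=1$, by the lower bound in~\eqref{eq:r}.
\end{proof}

\subsection{The radial direction}

Let $\psi(\varrho)=\varrho-(d-1)/\varrho$, and define
$$K_t(G)=\E_0\int\Bigl(t^{-1/2}\,|\psi(\varrho)\,\xi_x|+2\xi_x^2\Bigr)\ell_x\,d\nu(x).$$
This quantity does not depend on the soft problem either. In particular, it does not involve $\beta$.

\begin{lemma}\label{lem:radial}
For every $G$ and every soft problem,
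$$\beta\,\E_0\Bigl[N\sum_a\phi_a(\theta\cdot Gv_a)^2\Bigr]\le K_t(G).$$
\end{lemma}
\begin{proof}
Fix $G$, $Y$, and $\theta$, and let a dot denote the derivative in $\varrho$. Put
$$\gamma_a=\post{L_a\xi}-\post{L_a}\post\xi,\qquad\bar\gamma=\sum_a\phi_a\gamma_a,$$
so that $\theta\cdot Gv_a=\gamma_a-\bar\gamma$. Since $\dot\ell_x=\sqrt t\,\xi_x\ell_x$, the derivative of $\post{L_a}$ is $\sqrt t\,\gamma_a$. It follows that $\dot\phi_a=-\sqrt t\,\beta\phi_a(\gamma_a-\bar\gamma)$, and so
$$\beta N\sum_a\phi_a(\gamma_a-\bar\gamma)^2=-t^{-1/2}\sum_aN\gamma_a\,\dot\phi_a .$$

The variable $\varrho$ is independent of $\theta$. Its density is proportional to $\varrho^{d-1}e^{-\varrho^2/2}$ and has logarithmic derivative $-\psi$. We integrate by parts. The boundary terms vanish, since the density vanishes at $0$ and $N$ grows at most exponentially. We obtain
$$\E_\varrho\Bigl[\beta N\sum_a\phi_a(\gamma_a-\bar\gamma)^2\Bigr]=t^{-1/2}\,\E_\varrho\sum_a\phi_a\Bigl(\frac{\partial(N\gamma_a)}{\partial\varrho}-\psi(\varrho)N\gamma_a\Bigr).$$
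Because $0\le L_a\le1$, we have $|\gamma_a|\le\post{|\xi|}$ and
$$\frac{\partial(N\gamma_a)}{\partial\varrho}=\sqrt t\,N\Bigl(\post{L_a\xi^2}-\post\xi\post{L_a\xi}-\post{L_a}\bigl(\post{\xi^2}-\post\xi^2\bigr)\Bigr)\le2\sqrt t\,N\post{\xi^2}.$$
Neither bound depends on $a$, and $\sum_a\phi_a=1$. Averaging over $Y$ and $\theta$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:radial-mean}
We have $\E\,K_t(G)\le4t^{-1/2}(M_2+\sqrt{M_2})/\sqrt d$.
\end{lemma}
\begin{proof}
Fix $x$, and weight the law of $(G,Y,Y')$ by $\ell_x$. Under the new law, $G$ is still a Gaussian projection, and $Y'=\sqrt t\,Gx+Z$. All expectations in this proof refer to this law.

Let $s=\|x\|^2/d$ and $\tau^2=1+ts$. Then $Gx\sim\mathcal N(0,s\,\Id)$ and $Y'\sim\mathcal N(0,\tau^2\Id)$. Given $Y'$, the variable $\xi_x$ is Gaussian with mean $\sqrt t\,s\varrho/\tau^2$ and variance $s/\tau^2$. Hence
$$\E\,\xi_x^2\le s^2d+s=\frac{\|x\|^4+\|x\|^2}d\le1 .$$
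Next, $\varrho=\tau\chi$, where $\chi$ is the length of a standard Gaussian vector in $\R^d$. From $\E\chi^2=d$ and $\E\chi^{-2}=1/(d-2)$, we get $\E\psi(\chi)^2=2+1/(d-2)\le3$. Since $\psi(\tau\chi)=\psi(\chi)/\tau+(\tau-1/\tau)\chi$, assumption~\eqref{eq:bounded} gives
$$(\E\psi(\varrho)^2)^{1/2}\le\sqrt3+s\sqrt d\le2 .$$
By the Cauchy--Schwarz inequality, the contribution of $x$ to $\E K_t(G)$ is at most
$$(2t^{-1/2}+2)(\E\xi_x^2)^{1/2}\le4t^{-1/2}(\|x\|^2+\|x\|)/\sqrt d .$$
Integrate this bound over $\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:local-proof}

First assume~\eqref{eq:bounded}. For all reals $p,p'$, we have $(p+p')^2\le\kappa p^2+2p'^2/\eta$. Therefore
$$\|G_\perp v_a\|^2-\kappa\|v_a\|^2\le\frac{2\Lambda^2}\eta\qquad\text{and}\qquad\kappa^{-1}\|v_a\|^2-\|G_\perp v_a\|^2\le\frac{2\Lambda^2}\eta .$$
Apply Lemma~\ref{lem:derivative} with $A_0=\lambda\,\Id$ and $A_1=G^\top G$. For $\lambda=\kappa$, we bound the radial term by Lemma~\ref{lem:radial}. For $\lambda=\kappa^{-1}$, the radial term has the favorable sign, and we drop it. For every soft problem with $\beta\le\beta_0$, this gives
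\begin{align*}
U_\nu(\kappa\,\Id)-U_\nu(G^\top G)&\le\int_0^1\Bigl(\frac{\beta_0}\eta\,\E_0[N\Lambda^2]+\frac12K_t(G)\Bigr)dt&&(\lambda=\kappa),\\
U_\nu(G^\top G)-U_\nu(\kappa^{-1}\Id)&\le\int_0^1\frac{\beta_0}\eta\,\E_0[N\Lambda^2]\,dt&&(\lambda=\kappa^{-1}).
\end{align*}
The right-hand sides are the same for all soft problems, so their sum bounds the gap. By Lemmas~\ref{lem:tangential} and~\ref{lem:radial-mean},
$$\E\gap(\nu,G)\le C\Bigl(\frac{\beta_0M_2}{\eta d}+\frac{M_2+\sqrt{M_2}}{\sqrt d}\Bigr).$$
By Lemma~\ref{lem:basic}(3), the gap is a $\sqrt{M_2}$-Lipschitz function of $G$ in the Frobenius norm. By Gaussian concentration, its $L_q$ norm exceeds its mean by at most $C\sqrt{qM_2/d}$.

Now let $\nu$ be arbitrary, and translate it so that $z=0$. The set $S=\{\|x\|^2\le\sqrt d/8\}$ has $\nu(S^c)\le8M/\sqrt d$. If $\nu(S^c)>1/2$, the theorem is trivial, because the gap is at most $1$. Otherwise, the conditional law $\nu'$ on $S$ satisfies~\eqref{eq:bounded} with $M_2\le2M$. By Lemma~\ref{lem:basic}(2),
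$$\gap(\nu,G)\le\gap(\nu',G)+32M/\sqrt d,$$
and the theorem follows from the bound for $\nu'$.\qed

\section{A projected observation locates the point}\label{sec:localize}

\begin{proof}[Proof of Theorem~\ref{thm:localize}]
Let $W=x+Z'$ be an auxiliary observation with independent noise. Let $\Sigma$ be the covariance matrix of $x-\E[x\mid W]$. By Theorem~\ref{thm:immse}, $\tr\Sigma\le2I$. Let $E$ be the set of pairs $(x_1,x_2)$ with $\|G(x_1-x_2)\|<\frac12\|x_1-x_2\|$. We claim that, with probability at least $1-2e^{-cd}$,
\begin{equation}\label{eq:good}
\tr(G\Sigma G^\top)\le4I\qquad\text{and}\qquad(\mu\otimes\mu)(E)\le e^{-cd}.
\end{equation}
Indeed, $\tr(G\Sigma G^\top)$ is $\tr\Sigma$ times a convex combination of variables distributed as $\chi^2_d/d$. By convexity of the exponential, the Chernoff bound for $\chi_d^2/d>2$ applies to this combination. Also, a fixed pair belongs to $E$ with probability at most $e^{-2cd}$, so the second bound follows from Markov's inequality.

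Fix $G$ satisfying~\eqref{eq:good}, and let $Y=\sqrt\alpha\,Gx+Z$. Applying Theorem~\ref{thm:immse} conditionally on $W$, we get
$$I(x;Y)\le I(x;W)+I(x;Y\mid W)\le I+\tfrac12\tr(G\Sigma G^\top)\le3I .$$
The same theorem now gives $\E\|G(x-x')\|^2\le12I/\alpha\le36I$. So the pairs outside $E$ contribute at most $144I$ to $\E\|x-x'\|^2$.

Both $x$ and $x'$ have law $\mu$, and $I(x;x')\le I(x;Y)\le3I$. The data processing inequality for the indicator of $E$ yields
$$\Pr\bigl((x,x')\in E\bigr)\le\frac{I(x;x')+\log2}{\log\bigl(1/(\mu\otimes\mu)(E)\bigr)}\le\frac{4I}{cd}.$$
Therefore $\E\min(\|x-x'\|^2,d)\le144I+4I/c$.
\end{proof}

\section{Lower bounds}

In this section, we prove Theorem~\ref{thm:lower}. The idea is the same in all three parts. To keep the original decisions possible, a map has to spread the points out. In low dimension, spreading the points makes new decisions possible. The next two lemmas, proved in Appendix~\ref{sec:tests}, supply these decisions.

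\begin{lemma}\label{lem:quantizer}
Let $d\ge3$ and $1\le b\le d$. There is a distribution over rules $f\colon\R^d\to\{\pm1\}^b$ such that, for all $u,u'\in\R^d$,
$$\E_f\TV\bigl(f(u+Z),f(u'+Z)\bigr)\ge c\min\bigl(1,\|u-u'\|\sqrt{b/d}\bigr).$$
\end{lemma}

\begin{lemma}\label{lem:energy}
For all $d\ge1$ and $u\in\R^d$,
$$\Pr(\|u+Z\|^2>d)-\Pr(\|Z\|^2>d)\ge c\min\bigl(1,\|u\|^2/\sqrt d\bigr).$$
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\dep(x;a)$ be the total variation distance between the law of $(x,a)$ and the product of its marginals. Changing the joint law by $\eps$, while keeping the law of $x$, changes $\dep$ by at most $2\eps$. If $\tilde x$ is an independent copy of $x$, then
\begin{equation}\label{eq:dep}
\dep(x;a)\le\E\TV(P_{a|x},P_{a|\tilde x})\le2\dep(x;a).
\end{equation}

Let $K$ be a large constant, chosen at the end. In this proof, the constants $C,c$ do not depend on $K$. We may assume that $\eps\le1/K$, $I\ge K^2$, and $b=\lfloor\log_2k\rfloor\ge K^2$. Put
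$$b'=\lfloor b/K^2\rfloor,\qquad s=K^2\eps^2/b,\qquad B=\lceil I/(K\eps)^2\rceil\ge\eps^{-2}.$$
Let $\mu$ be the law of $x=(x_1,\dots,x_B)$, where the blocks $x_j\sim\mathcal N(0,s\,\Id_b)$ are independent. Then $\calI(\mu)\le Bbs/2\le I$. Suppose that $\pi$ is $\eps$-faithful for $(\mu,k)$ and that $d\le b'B$. Padding with zeros, we may assume that $d=b'B$. Let $Y=\pi(x)+Z$.

\paragraph{The image is concentrated.}
The exponential decay of entropy along the Ornstein--Uhlenbeck semigroup~\cite{BGL14} says the following. If $x$ and $W$ are coordinatewise $\rho$-correlated Gaussian vectors and a rule computes $a$ from $W$, then $I(x;a)\le\rho^2I(W;a)$. For $W=2x+Z$, we have $\rho^2\le4s$. So every rule with $2^{b'}$ values has $I(x;a)\le4sb'\le4\eps^2$, and $\dep(x;a)\le2\eps$ by Pinsker's inequality.

Faithfulness for $k$ actions implies faithfulness for fewer, since actions can be repeated. By Lemma~\ref{lem:sim}, every rule with $2^{b'}$ values that is applied to $Y$ has $\dep(x;a)\le4\eps$. By~\eqref{eq:dep} and Lemma~\ref{lem:quantizer}, $\E\min(1,\|\pi(x)-\pi(\tilde x)\|/\sqrt B)\le C\eps$. Fixing $\tilde x$, we find a point $z$ with
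\begin{equation}\label{eq:conc}
\E\min\bigl(1,\|\pi(x)-z\|/\sqrt B\bigr)\le C\eps .
\end{equation}

\paragraph{The observation depends on every block.}
Apply Lemma~\ref{lem:quantizer} in dimension $b$ to the observation $x_j/2+Z$. With probability at least $c$, we have $\|x_j-\tilde x_j\|\ge K\eps$. So by~\eqref{eq:dep}, some rule with $2^b\le k$ values has $\dep(x_j;a)\ge cK\eps$. By Lemma~\ref{lem:sim}, this rule can be simulated from $Y$. Hence
\begin{equation}\label{eq:each}
\dep(x_j;Y)\ge(cK-2)\eps\qquad\text{for every }j .
\end{equation}

\paragraph{These two facts are incompatible.}
Let $J$ be the least integer $i\ge0$ with $\|\pi(x)-z\|\le2^i$, and let $p_i=\Pr(J=i)$. Since $J$ is a function of $x$, Theorem~\ref{thm:immse} gives
$$\E\bigl[\KL(P_{x|Y,J}\,\|\,\mu)\bigm|J=i\bigr]=\log(1/p_i)+I(x;Y\mid J=i)\le\log(1/p_i)+4^i .$$
As $\mu$ is a product measure, this divergence is at least the sum of the divergences of the blocks. By the inequalities of Pinsker and Jensen,
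$$\frac1B\sum_j\dep(x_j;Y)\le\frac1B\sum_j\E\TV(P_{x_j|Y,J},P_{x_j})\le\sum_ip_i\min\Bigl(1,\sqrt{\frac{4^i+\log(1/p_i)}B}\Bigr).$$
A term with $p_i<e^{-4^i}$ is at most $p_i\sqrt{2\log(1/p_i)/B}\le\sqrt{p_i/B}$. These terms add up to at most $1/\sqrt B\le\eps$. The other terms add up to at most $\E\min(1,2^{J+1}/\sqrt B)$. Since $2^J\le1+2\|\pi(x)-z\|$, this is at most $C\eps$, by~\eqref{eq:conc}.

For large $K$, this contradicts~\eqref{eq:each}. Therefore $d>b'B\ge Ib/(2K^4\eps^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b) and (c)}

We use a classical detection problem~\cite{IS03}. Let $X=\{0,re_1,\dots,re_n\}\subset\R^n$, where $n\ge e^{4r^2}/\eps^2$. For a distribution $p$ on $[n]$, let $\mu_p$ put mass $1/2$ on $0$ and mass $p_i/2$ on $re_i$. Let $T_p(\pi)$ be the total variation distance between $\pi(0)+Z$ and $\pi(re_i)+Z$, where $i\sim p$. The confusion of the clustering that separates $0$ from the other points is $(1-T_p(\pi))/2$. So if $\pi$ is $\eps$-faithful for $(\mu_p,2)$, then
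\begin{equation}\label{eq:T}
T_p(1/2)-2\eps\le T_p(\pi)\le T_p(2)+2\eps .
\end{equation}

Let $p$ be uniform on a set $S$ with $|S|\ge n/2$. At scale $2$, the $\chi^2$-divergence of the mixture from pure noise is $(e^{4r^2}-1)/|S|\le2\eps^2$. Thus $T_p(2)\le\eps$, and~\eqref{eq:T} gives
\begin{equation}\label{eq:small}
T_p(\pi)\le3\eps .
\end{equation}
Let $u_i=\pi(re_i)-\pi(0)$. For $S=[n]$, inequality~\eqref{eq:small} and Lemma~\ref{lem:energy} give
\begin{equation}\label{eq:norms}
\frac1n\sum_i\min\bigl(1,\|u_i\|^2/\sqrt d\bigr)\le C\eps .
\end{equation}

\paragraph{Part (b).}
Take $r^2=I$, a sufficiently large $n$, and the uniform $p$. Then $\calI(\mu_p)\le I$. For a Gaussian projection, the vectors $u_i$ are independent, and $\Pr(\|u_i\|^2\ge I/2)\ge1/12$ by the Paley--Zygmund inequality. With probability at least $0.99$, at least $n/24$ of them are this long. In that case~\eqref{eq:norms} forces $d>cI^2/\eps^2$.

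\paragraph{Part (c).}
Take $r^2=\frac18\log n$. The condition $n\ge e^{4r^2}/\eps^2$ holds, and $r$ is large because $\eps$ is small. By~\eqref{eq:norms}, it suffices to show that $S=\{i:\|u_i\|^2\le r^2/100\}$ has fewer than $n/2$ elements.

Suppose that $|S|\ge n/2$, so that~\eqref{eq:small} holds for the uniform distribution $p$ on $S$. Let $p'$ be the empirical distribution of $h=\lceil e^{r^2/50}\rceil$ independent samples from $p$. The likelihood ratio of $u_i+Z$ with respect to $Z$ has second moment $e^{\|u_i\|^2}$. So the expected total variation distance between the mixtures for $p$ and $p'$ is at most $\sqrt{e^{r^2/100}/h}$. Hence some $p'$ has
$$T_{p'}(\pi)\le3\eps+e^{-r^2/200}.$$
In the original space at scale $1/2$, test whether some coordinate in the support of $p'$ exceeds $r/4$. This test shows that $T_{p'}(1/2)\ge1-(h+1)e^{-r^2/32}$, which tends to $1$ as $r$ grows. We have a contradiction with~\eqref{eq:T} for $p'$.\qed

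\appendix

\section{Derivative of the soft cost}\label{sec:derivative}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
Let $B=A_1-A_0$ and $u_a=\post{L_a}$. We have $U_\nu(A_t)=\E_{y\sim\mathcal N(0,A_t)}[N\Phi(u)]$. Since $\nu$ has bounded support, $N\Phi(u)$ is smooth in $(t,y)$, and its derivatives grow at most exponentially in $y$. Gaussian integration by parts gives
$$\frac d{dt}U_\nu(A_t)=\E\bigl[\mathcal D(N\Phi(u))\bigr],\qquad\mathcal D=\partial_t+\tfrac12\tr(B\nabla_y^2).$$
The operator $\mathcal D$ annihilates every $\ell_x$, and hence also $N$ and $Nu_a$. For every smooth $g$, we therefore have $\mathcal D(Ng)=N\mathcal Dg+\nabla N\cdot B\nabla g$. By the chain rule,
$$\mathcal D(N\Phi(u))=\sum_a\partial_a\Phi\;\mathcal D(Nu_a)+\frac N2\sum_{a,b}\partial_{ab}\Phi\;\nabla u_a\cdot B\nabla u_b .$$
The first sum is zero. The Hessian of $\Phi$ is $-\beta(\operatorname{diag}\phi-\phi\phi^\top)$. So the second term equals $-\frac\beta2N\sum_a\phi_a\,v_a\cdot Bv_a$, where $v_a=\nabla u_a-\sum_b\phi_b\nabla u_b$. Finally, $\nabla u_a=\post{(L_a-\post{L_a})\,x}$, so $v_a=\post{h_a\,x}$.
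\end{proof}

\section{Two tests for a Gaussian shift}\label{sec:tests}

The rule in the next proof is a variant of the codes of~\cite{RL09}. Inequality~\eqref{eq:signs} is a special case of~\cite{Kon25}; we include a short proof.

\begin{proof}[Proof of Lemma~\ref{lem:quantizer}]
Choose uniformly random orthonormal vectors $q_1,\dots,q_b$ and independent uniform phases $\omega_j\in[0,2\pi]$. On input $Y$, the rule outputs independent signs with means $\cos(q_j\cdot Y+\omega_j)$. For $Y=u+Z$, the signs are independent with means $p_j=e^{-1/2}\cos(q_j\cdot u+\omega_j)$. Define $p'_j$ from $u'$ in the same way. Then
$$|p_j-p'_j|=2e^{-1/2}\,\bigl|\sin\bigl(q_j\cdot(u-u')/2\bigr)\bigr|\,|\sin\omega_j'|,$$
where $\omega'_j$ is a uniform phase independent of $q_j$.

Let $\tau=\min(1,\|u-u'\|^2/d)$. The variable $\sqrt d\,q_j\cdot(u-u')/\|u-u'\|$ has variance $1$. Its fourth moment and, for $d\ge3$, its density are bounded by absolute constants. The moment bound gives $\E(p_j-p_j')^4\le C\tau^2$. The density bound shows that, with probability at least $1/2$, the number $q_j\cdot(u-u')$ is at distance at least $c\sqrt\tau$ from $2\pi\mathbb Z$. Hence $\E(p_j-p'_j)^2\ge c\tau$. By the Paley--Zygmund inequality, $\|p-p'\|^2\ge cb\tau$ with probability at least $c$.

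It remains to show that vectors $a,a'$ of independent signs with means $p,p'$ satisfy
\begin{equation}\label{eq:signs}
\TV(a,a')\ge c\sigma,\qquad\text{where }\sigma=\min(1,\|p-p'\|).
\end{equation}
Let $t=\sigma(p-p')/(2\|p-p'\|^2)$. Then $\|t\|\le1/2$ and $t\cdot(p-p')=\sigma/2$. The number
$$\E e^{it\cdot a}=\prod_j(\cos t_j+ip_j\sin t_j)$$
has modulus at least $7/8$ and argument $\sum_j\arctan(p_j\tan t_j)$. The derivative of the $j$-th summand in $p_j$ lies between $t_j/2$ and $2t_j$. So the arguments for $a$ and $a'$ differ by an amount between $\sigma/4$ and $\sigma\le1$. Thus $2\TV(a,a')\ge|\E e^{it\cdot a}-\E e^{it\cdot a'}|\ge c\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The variable $\|u+Z\|^2$ is distributed as $\chi^2_{d+2J}$, where $J$ is Poisson with mean $\|u\|^2/2$. Let $h=d/2$. For every integer $j\ge0$,
$$\Pr(\chi^2_{d+2j+2}>d)-\Pr(\chi^2_{d+2j}>d)=\frac{h^{h+j}e^{-h}}{\Gamma(h+j+1)}=\frac{h^he^{-h}}{\Gamma(h+1)}\prod_{i=1}^j\frac h{h+i}.$$
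This is always positive. By Stirling's formula, it is at least $c/\sqrt d$ for $j\le\sqrt d$. So the difference in the lemma is at least $c\,\E\min(J,\sqrt d)/\sqrt d$. For a Poisson variable and $K\ge1$, we have $\E\min(J,K)\ge c\min(\E J,K)$, which finishes the proof.
\end{proof}

\section{All measures on a finite set}

When the measure is chosen after $G$, we control all centroids at once through the convex hull of the normalized differences, as in~\cite{NN19}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\calT$ be the convex hull of the vectors $(x-x')/\|x-x'\|$ for distinct $x,x'\in X$. By Theorem~\ref{thm:dev}, with probability at least $1-\delta$,
$$D=\sup_{v\in\calT}\bigl|\|Gv\|-\|v\|\bigr|\le C\sqrt{\log(n/\delta)/d}\le\tfrac12 .$$
Fix such a $G$, any $\mu$ on $X$, and any loss with $k$ actions. Take the uniform $w$ and $\beta=2\log k/\eps$. Then the soft cost exceeds the cost by between $0$ and $\eps/2$.

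Apply Lemma~\ref{lem:derivative} with $A_0=\kappa^{\pm1}\Id$ and $A_1=G^\top G$. Let $x,x'$ be independent samples from the posterior. Since $\post{h_a}=0$, we have $v_a=\post{h_a(x)(x-x')}$. This vector lies in $2\post{\|x-x'\|}\calT$, so
$$\bigl(\|Gv_a\|-\|v_a\|\bigr)^2\le4D^2\post{\|x-x'\|^2}.$$
Because $D\le1/2$ and $\kappa\le2$, all pairs in $X$ satisfy $\|x-x'\|^2\le4\,(x-x')\cdot A_t(x-x')$. Every observation carries at most $\log n$ nats about $x$. Theorem~\ref{thm:immse}, applied to $A_t^{1/2}x$, thus gives $\E[N\post{\|x-x'\|^2}]\le16\log n$.

As in Section~\ref{sec:local-proof}, we use $(p+p')^2\le\kappa p^2+2p'^2/\eta$. It follows that both $U_\mu(\kappa\,\Id)-U_\mu(G^\top G)$ and $U_\mu(G^\top G)-U_\mu(\kappa^{-1}\Id)$ are at most
$$\frac{64\,\beta D^2\log n}\eta\le\frac\eps2 .$$
Since $\cost_L(\lambda)$ is non-increasing in $\lambda$, this implies~\eqref{eq:main}.
\end{proof}

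\end{document}
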